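\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[The guaranteed null controllable region]{Null controllability under convex bounds on the nonlinearity and the disturbance. Exact calculation of the guaranteed null controllable region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the systems $\dot x=f(t,x)+Bu$, $t\in[0,T]$, whose drift is measurable in $t$, continuous in $x$, and confined to given compact convex sets with a continuous support function that is convex in $x$. Under compact convex state and input constraints we determine exactly the states that can be steered to a convex target for every such drift, the control being allowed to depend on the drift. They form a convex set, described by one variational problem. For the Taylor bound $|f(t,x)-Ax|\le d(t)+\frac\Gamma2|x|^2$, with no constraints and the origin as target, $x_0$ is an interior point of the guaranteed region if and only if
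\[
\ip{p(0)}{x_0}<\int_0^T\Big(\frac{|\dot p+A^\top p|^2}{2\Gamma|p|}-d\,|p|\Big)dt
\]
for every nonzero arc $p$ in $\ker B^\top$. For Lipschitz time-independent bounds, bounded inputs and no state constraint, we characterize the bounds for which moving half-spaces are the only obstruction to steering. We also find the small-time order of the radius of the region. For a generic undisturbed system with one bounded input and $n\ge3$ states it is $T^{2n-3}$, whereas the linearization predicts $T^n$.
\end{abstract}

\keywords{Nonlinear systems, null controllable region, guaranteed reachability, duality, time-varying disturbance.}
\subjclass[2020]{93B05, 93B03, 93C10, 49N15}
\maketitle

\section{Introduction}

The subject of this paper is the null controllable region of the system
\begin{equation}\label{sys}
\dot x(t)=f(t,x(t))+Bu(t),\quad t\in[0,T],\quad x(0)=x_0\in\R^n,
\end{equation}
where $u(t)\in\R^m$, the matrix $B$ is constant, and the \emph{drift} $f$ is measurable in $t$ and continuous in $x$. Vrabel \cite{V} considered $f(t,x)=f_0(x)+w(t)$. He computed a ball of null controllable states from the Jacobian $A=Df_0(0)$, a bound on the Taylor remainder, and a bound on the disturbance. Data of this kind say that
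\begin{equation}\label{taylor}
|f(t,x)-Ax|\le d(t)+\tfrac\Gamma2|x|^2,
\end{equation}
where $\Gamma>0$ and $d\ge0$ is continuous. We ask for the \emph{largest} set of states whose null controllability follows from such data.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm and $\BB$ for the closed unit ball. For a closed convex set $S$, $\sigma_S(p)=\sup_{z\in S}\ip pz$ is its support function and $\pi_S$ is the nearest-point projection. An \emph{arc} is an absolutely continuous map $[0,T]\to\R^n$. The input set $U\subset\R^m$, the state set $X\subset\R^n$ and the target $M\subset\R^n$ are always nonempty, closed and convex.

\begin{defi}
The set $\mathcal X(f)$ consists of those $x_0$ for which there are a bounded measurable $u:[0,T]\to U$ and a solution $x:[0,T]\to X$ of \eqref{sys} with $x(T)\in M$. For $M=\{0\}$ it is the {\bf null controllable region}.
\end{defi}

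\begin{defi}
An {\bf envelope} is a family of nonempty compact convex sets $F(t,x)\subset\R^n$ whose support function $H(t,x,p)=\sigma_{F(t,x)}(p)$ is continuous. It is {\bf concave} if $H$ is convex in $x$. A \emph{selection} is a drift with $f(t,x)\in F(t,x)$ everywhere. The {\bf guaranteed region} is
\[
\N=\bigcap\{\mathcal X(f):\ f\text{ is a selection of }F\}.
\]
\end{defi}

The balls $Ax+\rho(t,x)\BB$ with $\rho\ge0$ convex in $x$ form a concave envelope, so \eqref{taylor} is covered. So are componentwise bounds that are concave from below and convex from above, and convex hulls of finitely many affine drifts. The control may depend on $f$, as in the open-loop Definition~1.1 of \cite{V}. Thus $\N$ is the best region that a controllability theorem can deliver if its only hypothesis on the drift is $f\in F$.

For linear systems the null controllable region is convex and is found by separation; see \cite{LM} and the explicit description in \cite{HLQ}. If the bound on $f-Ax$ does not depend on $x$, the guaranteed region is a Minkowski difference of linear reachable sets. This rests on a fixed-point argument from the theory of continuous evasion strategies \cite{BS,KS}.

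For nonlinear systems, the theorem of Lee and Markus \cite{LM} gives a neighborhood of unspecified size. Fixed-point theorems \cite{Lu}, Newton--Kantorovich estimates \cite{PT} and Gronwall estimates \cite{V} give sufficient conditions. In a static setting, concave envelopes were combined with Brouwer's theorem in \cite{LNDT} to produce convex inner estimates. The intersection of reachable sets over all dynamics compatible with given data was studied by Shafa and Ornik \cite{SO}, who found inner approximations for Lipschitz classes; we borrow the word ``guaranteed'' from them.

Two exact theories address neighboring questions. The Isaacs equation \cite{KS,MBT} describes a controller that does not know the drift, and its region can be empty when $\N$ has interior points (Remark~\ref{causal}). Convex duality \cite{RW} treats Hamiltonians that are concave in $x$. Our Hamiltonian has the opposite curvature, and the individual sets $\mathcal X(f)$ need not be convex.

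The theorem of \cite{V} applies only when $\rank B=n$. Indeed, its hypothesis (H2) requires $\|e^{\tau(A+BK)}\|\le k_1e^{-\tilde\lambda\tau}$ with $\tilde\lambda>k_1\|A\|$. Then $\|(A+BK)^{-1}\|\le k_1/\tilde\lambda$. If $B^\top p=0$, then $(A+BK)^\top p=A^\top p$, so $|p|\le k_1\|A\||p|/\tilde\lambda$ and $p=0$.

Our main result, Theorem~\ref{main}, makes no assumption on $B$. It gives $\N$ exactly for every concave envelope under compact constraints, and up to its boundary for the bound \eqref{taylor} without a state constraint. We know of no earlier exact description, even for \eqref{taylor}. Section~\ref{explicit} evaluates the formula, Section~\ref{general} examines the role of concavity, and Section~\ref{individual} treats individual systems.

Exactness refers to the class of time-dependent drifts. For the smaller class $f_0(x)+w(t)$ the formula is an inner estimate. Without constraints, we show that for \eqref{taylor} it remains exact if $\rank B=n-1$, and that its radius is asymptotically exact as $T\to0$.

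\section{Technical result: a duality inequality}

For an arc $p$ put
\begin{equation}\label{J}
\begin{aligned}
L(t,p,\dot p)&=\sup_{x\in X}\big[-\ip{\dot p}{x}-H(t,x,p)\big]+\sigma_U(-B^\top p),\\
J(p)&=\sigma_M(p(T))+\int_0^TL(t,p,\dot p)\,dt .
\end{aligned}
\end{equation}
The integrand has an integrable lower bound, so $J(p)\in(-\infty,+\infty]$. The functional $J$ is positively homogeneous, but in general not convex. Define the closed convex set
\begin{equation}\label{K}
\K=\{x_0\in\R^n:\ \ip{p(0)}{x_0}\le J(p)\ \text{for every arc }p\}.
\end{equation}

We use the Kakutani--Fan theorem \cite{F} in the following form: a set-valued map of a nonempty compact convex subset of a Banach space into itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

\begin{lem}\label{key}
Let $X$ and $U$ be compact, and let $f$ be a selection of a concave envelope. For every $x_0\in\R^n$ there are arcs $y,p$, a continuous $x:[0,T]\to X$ and a measurable $u:[0,T]\to U$ such that $\dot y=f(t,x)+Bu$, $y(0)=x_0$, and
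\begin{equation}\label{defect}
\dist(y(T),M)^2+\int_0^T|x-y|^2dt\le\ip{p(0)}{x_0}-J(p).
\end{equation}
\end{lem}

\begin{proof}
Let $\chi=\chi(t,y,p)$ be the minimizer over $X$ of
\[
x\mapsto\tfrac12|x-y|^2+H(t,x,p),
\]
that is, Moreau's proximal point. It is unique by strict convexity, and hence continuous in $(t,y,p)$. Compare $\chi$ with $\chi+s(x'-\chi)$, use the convexity of $H$, and let $s\downarrow0$. This gives
\begin{equation}\label{prox}
\ip{\chi-y}{\chi}+H(t,\chi,p)\le\ip{\chi-y}{x'}+H(t,x',p)\qquad(x'\in X).
\end{equation}
We shall solve the boundary value problem
\begin{equation}\label{bvp}
\begin{gathered}
\dot y=f(t,x)+Bu,\quad y(0)=x_0,\qquad \dot p=x-y,\quad p(T)=y(T)-\pi_My(T),\\
x=\chi(t,y,p),\qquad u\in U,\qquad\ip p{Bu}=-\sigma_U(-B^\top p).
\end{gathered}
\end{equation}

Let $C_1$ bound $|f(t,x)+Bu|$ on $[0,T]\times X\times U$. Let $C_2$ bound $\dist(z,M)$ and $|x-z|$ for $x\in X$ and $|z-x_0|\le C_1T$. The pairs of arcs $(\bar y,\bar p)$ with
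\[
\bar y(0)=x_0,\quad|\dot{\bar y}|\le C_1,\quad|\bar p(T)|\le C_2,\quad|\dot{\bar p}|\le C_2
\]
form a compact convex subset $\mathcal D$ of $C([0,T];\R^{2n})$. Given such a pair, put $x=\chi(t,\bar y,\bar p)$, and assign to it all pairs
\[
y(t)=x_0+\int_0^t\big(f(s,x)+Bu\big)ds,\qquad
p(t)=\bar y(T)-\pi_M\bar y(T)-\int_t^T(x-\bar y)\,ds,
\]
where $u$ is measurable, takes values in $U$, and satisfies
\begin{equation}\label{uopt}
\int_0^T\big[\ip{\bar p}{Bu}+\sigma_U(-B^\top\bar p)\big]dt=0 .
\end{equation}
The integrand is nonnegative, so \eqref{uopt} says that $u(t)$ minimizes $\ip{\bar p(t)}{B\,\cdot}$ on $U$ almost everywhere. Measurable minimizers exist, and they form a convex set. We have therefore defined a map of $\mathcal D$ into itself with nonempty convex values.

Its graph is closed. Indeed, if $(\bar y_k,\bar p_k)$ converge uniformly, then so do the $x_k$, and $f(\cdot,x_k)$ converges in $L^1$ by dominated convergence. A subsequence of the $u_k$ converges weakly in $L^2$ to a $U$-valued function. Both \eqref{uopt} and the formulas for $y,p$ pass to the limit. A fixed point of the map solves \eqref{bvp}.

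Along this solution, \eqref{prox} shows that the supremum in \eqref{J} is attained at $x(t)$. Since $y=x-\dot p$ and $\ip pf\le H$,
\begin{equation}\label{energy}
\frac d{dt}\ip py=-|\dot p|^2+\ip{\dot p}x+\ip p{f(t,x)+Bu}\le-|x-y|^2-L(t,p,\dot p).
\end{equation}
The terminal condition gives $\ip{p(T)}{y(T)}=\sigma_M(p(T))+\dist(y(T),M)^2$. Integrating \eqref{energy}, we obtain \eqref{defect}.
\end{proof}

\section{Auxiliary lemmas and the main result}

\subsection{Part I: Compact constraints}

Let $x(\cdot)$ be a trajectory showing that $x_0\in\mathcal X(f)$, and let $p$ be any arc. Integration of $\frac d{dt}\ip px$ gives
\begin{equation}\label{weak}
\ip{p(0)}{x_0}\le J(p)+\int_0^T\big[H(t,x,p)-\ip p{f(t,x)}\big]dt .
\end{equation}
We choose selections that make the last integral small. The drift
\[
f_k(t,x)=\pi_{F(t,x)}(kp(t))
\]
is continuous, because $F$ is continuous in the Hausdorff metric. For $v\in F(t,x)$ we have $\ip{kp-f_k}{v-f_k}\le0$, that is, $\ip p{v-f_k}\le\ip{f_k}{v-f_k}/k$. Hence, for $x$ in any bounded set,
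\begin{equation}\label{almost}
H(t,x,p(t))-\ip{p(t)}{f_k(t,x)}\le C/k .
\end{equation}

For a ball envelope $Ax+\rho(t,x)\BB$ no approximation is needed. Consider the drifts
\begin{equation}\label{extremal}
f^\omega(t,x)=Ax+\rho(t,x)\,\omega(t),\qquad\omega:[0,T]\to\BB\ \text{measurable}.
\end{equation}
If $\omega=p/|p|$ where $p\ne0$, the integral in \eqref{weak} vanishes. So for arbitrary $X$ and $U$,
\begin{equation}\label{sandwich}
\N\subset\bigcap_\omega\mathcal X(f^\omega)\subset\K .
\end{equation}

\begin{lem}\label{compact}
If $F$ is concave and $X,U$ are compact, then $\N=\K$.
\end{lem}

\begin{proof}
Let $x_0\in\K$ and let $f$ be a selection. The right-hand side of \eqref{defect} is nonpositive, so $x=y$ and $y(T)\in M$. Thus $x_0\in\mathcal X(f)$. Conversely, if $x_0\in\N$, apply \eqref{weak} to $f_k$, use \eqref{almost} on $X$, and let $k\to\infty$.
\end{proof}

\subsection{Part II: Removal of the constraints}

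In this part we assume the following.
\begin{itemize}
\item[(H)] The envelope is given by \eqref{taylor}, $X=\R^n$ and $M=\{0\}$. Either $U=\R^m$, or $U$ is compact and contains $0$.
\end{itemize}
The supremum in \eqref{J} is then elementary:
\begin{equation}\label{Jq}
J(p)=\int_0^T\Big(\frac{|\dot p+A^\top p|^2}{2\Gamma|p|}-d(t)|p|+\sigma_U(-B^\top p)\Big)dt .
\end{equation}
Here $0/0=0$ and $c/0=+\infty$ for $c>0$. If $U=\R^m$, the last term only imposes the restriction $B^\top p\equiv0$.

\begin{lem}\label{zero}
Assume \textup{(H)}. If $\K\neq\emptyset$, then $J(p)>0$ for every nonzero arc with $p(0)=0$.
\end{lem}

\begin{proof}
Take $x_0\in\K$ and suppose that $J(p)\le0$. Choose $t_0<T$ such that $p(t_0)=0$ and $p\ne0$ immediately to the right of $t_0$. The arc equal to $p$ on $[0,t_0]$ and to zero afterwards has $J\ge0$, by \eqref{K}. Hence $\int_{t_0}^TL\le0$.

For small $\varepsilon>0$ let $t_0+\tau$ be the first time after $t_0$ at which $|p|=\varepsilon$. Then $\tau\to0$ as $\varepsilon\to0$. On $[t_0,t_0+\tau]$ we have $|p|\le\varepsilon$ and $\int|\dot p+A^\top p|\ge\varepsilon(1-\|A\|\tau)\ge\varepsilon/2$. By the Cauchy--Schwarz inequality,
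\[
\int_{t_0}^{t_0+\tau}L\,dt\ge\frac{\varepsilon}{8\Gamma\tau}-C\varepsilon .
\]
Consider $p_\varepsilon(t)=p(\max\{t,t_0+\tau\})$. Its constant part contributes at most $C\varepsilon$ to $J$; for $U=\R^m$ this uses $B^\top p\equiv0$. Therefore
\[
J(p_\varepsilon)\le2C\varepsilon-\frac\varepsilon{8\Gamma\tau}<-\varepsilon|x_0|\le\ip{p_\varepsilon(0)}{x_0}
\]
for small $\varepsilon$. This contradicts $x_0\in\K$.
\end{proof}

\begin{lem}\label{limit}
Assume \textup{(H)}. If $\ip{p(0)}{x_0}<J(p)$ for every nonzero arc, then $x_0\in\inte\N$.
\end{lem}

\begin{proof}
Suppose that $z_k\to x_0$ and $z_k\notin\N$. Let $J_k$ be the functional \eqref{J} for the constraint sets $k\BB$ and $U\cap k\BB$. Constraints can only shrink the guaranteed region. So Lemma~\ref{compact} provides arcs $p_k$ with $J_k(p_k)<\ip{p_k(0)}{z_k}$, which we normalize by $\max|p_k|=1$. Put
\[
q_k=\dot p_k+A^\top p_k,\qquad \ell_k=\max_{0\le r\le k}\big(r|q_k|-\tfrac\Gamma2r^2|p_k|\big)\ge0 .
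\]
Since $0\in U$, we have $\int_0^T\ell_k\le\sup_k|z_k|+\int_0^Td=:C$. For measurable $E\subset[0,T]$ and $0<r\le k$ it follows that
\[
\int_E|q_k|\,dt\le\frac Cr+\frac{\Gamma r}2\operatorname{meas}E .
\]
Hence the sequence $(\dot p_k)$ is uniformly integrable. By the Arzel\`a--Ascoli and Dunford--Pettis theorems, a subsequence of $(p_k)$ converges uniformly to an arc $p$ with $\max|p|=1$, and the derivatives converge weakly in $L^1$.

Fix $j$, and choose measurable $x(t)\in j\BB$ and $u(t)\in U\cap j\BB$ attaining the suprema in $J_j(p)$. For $k\ge j$,
\[
J_k(p_k)\ge-\int_0^T\big[\ip{\dot p_k}x+H(t,x,p_k)+\ip{p_k}{Bu}\big]dt\longrightarrow J_j(p).
\]
Thus $J_j(p)\le\ip{p(0)}{x_0}$. By monotone convergence $J(p)\le\ip{p(0)}{x_0}$, contrary to the hypothesis.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
\leavevmode
\begin{itemize}
\item[(a)] For every concave envelope, all compact convex $X,U$ and every closed convex target $M$, the guaranteed region is the convex set \eqref{K}.
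\item[(b)] Under \textup{(H)} we have $\N\subset\K$ and, with $J$ given by \eqref{Jq},
\[
\inte\N=\inte\K=\{x_0:\ \ip{p(0)}{x_0}<J(p)\ \text{for every nonzero arc }p\}.
\]
In particular, the systems satisfying \eqref{taylor} have a common null controllable neighborhood of the origin in time $T$ if and only if $J(p)>0$ for every nonzero arc.
\item[(c)] For ball envelopes, \textup{(a)} and \textup{(b)} remain true if the intersection defining $\N$ is taken over any class of selections that contains the drifts \eqref{extremal}.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) is Lemma~\ref{compact}. For (b), let $x_0\in\inte\K$. Then $\ip{p(0)}{x_0}+\varepsilon|p(0)|\le J(p)$ for some $\varepsilon>0$ and all arcs. This gives the strict inequality when $p(0)\ne0$, and Lemma~\ref{zero} gives it when $p(0)=0$. The strict inequalities imply $x_0\in\inte\N$ by Lemma~\ref{limit}. Finally, \eqref{sandwich} gives $\inte\N\subset\inte\K$ and also proves (c).
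\end{proof}

\begin{rmk}
For the bound \eqref{taylor}, the drifts \eqref{extremal} are quadratic in $x$ and satisfy $D_xf(t,0)=A$ and $\|D_x^2f\|\le\Gamma$. So the guaranteed region has the same interior whether we assume these derivative bounds or only the growth bound \eqref{taylor}.
\end{rmk}

\section{Explicit calculation of the guaranteed region}\label{explicit}

In this section we assume (H) with $U=\R^m$ and $\rank B<n$.

\begin{ex}\label{corank}
Let $\rank B=n-1$ and $\ker B^\top=\R\ell$ with $|\ell|=1$. Put $a=\ip{A\ell}\ell$ and $b=|A^\top\ell-a\ell|$, and consider the Riccati equation
\begin{equation}\label{ric}
\dot h=\frac\Gamma2h^2+ah+d(t)-\frac{b^2}{2\Gamma},\qquad h(T)=0 .
\end{equation}
Suppose that $h$ exists on $[0,T]$. For an arc $p$ in $\R\ell$ put $r=|p|$. Completing the square gives
\[
J(p)=\int_0^T\Big(\frac{(\dot r+ar)^2}{2\Gamma r}+\frac{b^2r}{2\Gamma}-d(t)r\Big)dt
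=h(0)r(0)+\int_0^T\frac{(\dot r+ar+\Gamma hr)^2}{2\Gamma r}\,dt .
\]
The last integral vanishes for a suitable positive $r$. Hence
\[
\K=\{x_0:\ |\ip\ell{x_0}|\le h(0)\}.
\]

Otherwise $h(s)\to-\infty$ as $s$ decreases to some $t_*\ge0$. Take $r=1$ on $[0,s]$ and $\dot r=-(a+\Gamma h)r$ on $[s,T]$. Then $J(r\ell)\le h(s)+C$, so $\K=\emptyset$.

In both cases the arcs that exclude points have constant direction $\pm\ell$. The corresponding drifts \eqref{extremal} have the form $f_0(x)+w(t)$. The answer is therefore exact, up to the boundary, for that class as well.
\end{ex}

\begin{rmk}\label{causal}
The function $h$ may be negative at intermediate times. If $b\ne0$, $d(T)>b^2/(2\Gamma)$ and $\int_0^Td$ is small, then $h(0)>0$, but $h(s)<0$ for $s<T$ close to $T$. So $\N$ is a neighborhood of the origin, although the guaranteed region for the interval $[s,T]$ is empty. A non-anticipating controller that succeeds for all drifts would have to be in the latter region at time $s$. Hence no such controller exists for any initial state.
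\end{rmk}

\begin{ex}
Example~6.2 of \cite{V} is the system
\[
\dot x_1=x_1^2+\frac{x_2}{1+x_2^2},\qquad\dot x_2=u .
\]
Its Taylor remainder is at most $x_1^2+x_2^2/2$ in absolute value. In the coordinates $(x_1,x_2/\sqrt2)$ we have $\Gamma=2$, $d=0$, $a=0$ and $b=\sqrt2$. Equation \eqref{ric} becomes $\dot h=h^2-\frac12$. Therefore every state with
\[
|x_1|<\frac1{\sqrt2}\tanh\frac T{\sqrt2}
\]
is null controllable in time $T$. Since $\dot x_1\ge x_1^2-\frac12$, no state with $x_1>h(0)$ is. So the formula gives the true radius of the null controllable region for every $T$. It also shows that the threshold $1/2$ stated in \cite{V} should be $1/\sqrt2$.
\end{ex}

For a general $B$, let $\Pi$ be the orthogonal projection onto $Y=\ker B^\top$, and put
\[
A_0=\Pi A\Pi,\qquad B_0=\Pi A(I-\Pi),\qquad
\lambda=\min_{\xi\in Y,\ |\xi|=1}\int_0^T|B_0^\top e^{-tA_0^\top}\xi|^2dt .
\]
Thus $\lambda$ is the least Gramian eigenvalue of the linear system on $Y$ in which the actuated states serve as inputs.

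\begin{thm}\label{gram}
Let $\alpha=T\|A\|$ and $\bar d=\int_0^Td(t)\,dt$.
\begin{itemize}
\item[(i)] $\N$ contains every $x_0$ with $|\Pi x_0|<e^{-8\alpha}\lambda/(2\Gamma)-\bar d$.
\item[(ii)] Suppose that $\theta=2-e^\alpha>0$. For some unit vector $\xi\in Y$, the null controllable region of $\dot x=Ax+\frac\Gamma2|x|^2\xi+Bu+d(t)\xi$ lies in the half-space $\ip\xi{x_0}\le\lambda/(2\Gamma\theta)-\theta\bar d$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $p\ne0$ have finite $J(p)$, so that $p$ lies in $Y$. The vector $q=\dot p+A^\top p$ is the orthogonal sum of $\dot p+A_0^\top p$ and $B_0^\top p$. Put $P=\max|p|$ and $S=\|q\|_{L^2}$. Variation of constants gives
\[
|p(t)-e^{-tA_0^\top}p(0)|\le e^\alpha\sqrt T\,S .
\]
Consequently
\[
\sqrt\lambda\,|p(0)|\le(1+\alpha e^\alpha)S\le e^{2\alpha}S,\qquad P\le e^\alpha\big(|p(0)|+\sqrt T\,S\big).
\]
As $\sqrt{T\lambda}\le\alpha e^\alpha$, we obtain $\sqrt\lambda\,P\le e^{4\alpha}S$. Hence
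\[
J(p)\ge\frac{S^2}{2\Gamma P}-\bar dP\ge P\Big(\frac{e^{-8\alpha}\lambda}{2\Gamma}-\bar d\Big)>\ip{p(0)}{x_0},
\]
and Theorem~\ref{main}(b) applies.

(ii) Let $\xi$ attain $\lambda$, and let $p=e^{-tA_0^\top}\xi$. Then $\ip p\xi\ge\theta$. Along every trajectory,
\[
\frac d{dt}\ip px\ge\ip{B_0^\top p}x+\theta\Big(\frac\Gamma2|x|^2+d\Big)\ge-\frac{|B_0^\top p|^2}{2\Gamma\theta}+\theta d .
\]
Integrate and use $x(T)=0$.
\end{proof}

Part (i) has the familiar Newton--Kantorovich form (compare \cite{PT}), and (ii) shows that its constant is asymptotically exact. To read off the order in $T$, let $\mathcal R_j=\im(B,AB,\dots,A^{j-1}B)$. By induction,
\begin{equation}\label{flag}
\mathcal R_j=\im B\oplus\sum_{i=0}^{j-2}\im(A_0^iB_0).
\end{equation}
Suppose that $(A,B)$ is controllable, with index $\kappa=\min\{j:\mathcal R_j=\R^n\}$. Then $(A_0,B_0)$ is controllable on $Y$, with index $\kappa-1$. Seidman \cite{S} proved that the $L^2$ cost of null control for a pair of index $k$ is asymptotic to a positive multiple of $T^{-k+1/2}$ as $T\to0$. Here that cost is $\lambda^{-1/2}$, so $\lambda\sim cT^{2\kappa-3}$ with $c>0$. For $d=0$, the largest ball about the origin in $\N$ therefore has radius
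\begin{equation}\label{law}
(1+o(1))\,\frac c{2\Gamma}\,T^{2\kappa-3}.
\end{equation}
For the bound $d(t)=M_d(1-t/T)^\eta$ of \cite{V}, the critical amplitude for $0\in\inte\N$ is
\[
M_d=(1+o(1))\,\frac{(1+\eta)c}{2\Gamma}\,T^{2\kappa-4}.
\]

\section{Generalization to envelopes that are not concave}\label{general}

Geometrically, an arc that violates the inequality in \eqref{K} describes a moving half-space that traps the state. We now determine when such traps are the only obstruction.

In this section $X=\R^n$, and the envelope $F=F(x)$ is independent of time and Lipschitz:
\[
|H(x,p)-H(x',p)|\le\Lambda|p||x-x'| .
\]
Selections may still depend on time. By \emph{data} we mean $T$, $B$, a compact convex $U$ and a closed convex $M$. A \emph{barrier} is a Lipschitz pair $(\omega,c):[0,T]\to\R^n\times\R$ with $|\omega|=1$ and $c(T)>\sigma_M(\omega(T))$ such that, for almost every $t$,
\[
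\dot c\le\ip{\dot\omega}x+H(x,\omega)-\sigma_U(-B^\top\omega)\qquad\text{whenever }\ip\omega x=c .
\]
It \emph{blocks} the states $x_0$ with $\ip{\omega(0)}{x_0}\ge c(0)$.

\begin{thm}\label{iff}
For such an envelope the following are equivalent.
\begin{itemize}
\item[(i)] For each $p\ne0$, the function $H(\cdot,p)$ is convex on every affine hyperplane orthogonal to $p$.
\item[(ii)] For all data, $\N$ is the set of states blocked by no barrier.
\item[(iii)] For all data, $\N$ is convex.
\end{itemize}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Let a barrier block $x_0$, and take the selections $f_k$ of \eqref{almost} for the arc $\omega$. The trajectories from $x_0$ are bounded uniformly in $k$ and $u$, because $F$ has linear growth. Along one of them put $z=c-\ip\omega x$. Apply the barrier inequality at $x+z\omega$. Since $\ip{\dot\omega}\omega=0$, this gives $\dot z\le\Lambda|z|+C/k$. As $z(0)\le0$, Gronwall's inequality for the positive part of $z$ yields $z(T)\le C'/k$. So for large $k$ no trajectory ends in $M$, and $x_0\notin\N$.

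Conversely, suppose that $x_0\notin\mathcal X(f)$ for some selection $f$. We modify the proof of Lemma~\ref{key}. Let $\chi(y,p)$ minimize $\frac12|x-y|^2+H(x,p)$ over $y+p^\perp$, where $0^\perp=\R^n$. By (i) the minimizer is unique, and \eqref{prox} holds for $x'\in y+p^\perp$. Comparison with $x=y$ gives $|\chi-y|\le2\Lambda|p|$. Hence $\chi$ is continuous: at $p=0$ by this bound, and elsewhere by uniqueness.

Put $s(p)=p/\max\{1,|p|\}$. In the fixed-point map use $x=\chi(\bar y,s(\bar p))$ and the terminal value $p(T)=s(\bar y(T)-\pi_M\bar y(T))$. Then $|x-\bar y|\le2\Lambda$ and $|f(t,x)+Bu|\le C_1(1+|\bar y|)$ for a constant $C_1$. The map therefore preserves the compact convex set given by
\[
\bar y(0)=x_0,\quad|\dot{\bar y}(t)|\le C_1(1+|x_0|)e^{C_1t},\quad|\bar p(T)|\le1,\quad|\dot{\bar p}|\le2\Lambda .
\]
As before, it has a fixed point. There $\dot p=x-y$ is orthogonal to $p$. So $|p|$ is a constant not exceeding $1$, and $s(p)=p$.

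If $p=0$, then $x=y$ and $y(T)\in M$, contrary to $x_0\notin\mathcal X(f)$. Hence we may set $\omega=p/|p|$ and $c=\ip\omega y$. By the identity in \eqref{energy} and by \eqref{prox},
\[
\frac d{dt}\ip py\le\ip{\dot p}{x'}+H(x',p)-\sigma_U(-B^\top p)\qquad(x'\in y+p^\perp).
\]
Moreover $c(T)=\sigma_M(\omega(T))+\dist(y(T),M)$, and the distance is positive. Thus $(\omega,c)$ is a barrier that blocks $x_0$.

(ii)$\Rightarrow$(iii). The set $\N$ is an intersection of half-spaces.

(iii)$\Rightarrow$(i). Let $|\omega|=1$, let $x_1,x_2$ lie on a hyperplane $\ip\omega x=c$, and let $\bar x$ be their midpoint. Take $U=\{0\}$ and $M=\{x:\ip\omega x\le c\}$, and fix $\varepsilon>0$. For small $T$, every solution starting at $x_i-T(H(x_i,\omega)+\varepsilon)\omega$ ends in $M$, whatever the selection. These two points lie in $\N$, and so does their midpoint.

By \eqref{almost} there is a continuous time-independent selection with $\ip\omega{f(\bar x)}\ge H(\bar x,\omega)-\varepsilon$. One of its solutions from the midpoint ends in $M$. Therefore
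\[
0\ge\ip\omega{x(T)}-c\ge T\Big(H(\bar x,\omega)-\frac{H(x_1,\omega)+H(x_2,\omega)}2-2\varepsilon\Big)+o(T).
\]
Let $T\to0$ and then $\varepsilon\to0$. This proves midpoint convexity, and (i) follows by continuity.
\end{proof}

\begin{rmk}
For $n=1$ condition (i) always holds. If a constant state $\dot x_{n+1}=0$ is appended, condition (i) for the enlarged envelope is equivalent to concavity of $F$. This is because a hyperplane whose normal has nonzero last component projects bijectively onto $\R^n$. Within this Lipschitz class, concavity is thus exactly the hypothesis under which convexity of the guaranteed regions survives the addition of an inert coordinate.
\end{rmk}

\section{Remark on the region of an individual system}\label{individual}

A controllable linear system with $|u|\le1$ has null controllable radius of order $T^\kappa$ \cite{SY}. For $\kappa\ge4$ the guaranteed radius \eqref{law} is much smaller. We show that a loss of this kind also occurs for typical individual systems.

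Consider $\dot x=f_0(x)+Bu$ with $f_0\in C^2$, $f_0(0)=0$ and $|u|\le1$. Let $\mu(T)$ be the supremum of the radii of the balls about $0$ contained in its null controllable region. We keep the notation of Section~\ref{explicit}, with $A=Df_0(0)$. For $v\in\im B$ put $Q(v)=\frac12D^2f_0(0)(v,v)$. Let $\mathcal C$ be the convex cone generated by the values of $Q$, and let
\[
\nu=\min\{j\ge1:\ \mathcal R_j+\mathcal C=\R^n\}.
\]
That a definite quadratic term obstructs motion is classical \cite{Su,BM}. The use of quadratic terms to create motion is also well known; see \cite{BP} for recent work. The next theorem finds the order at which the two effects balance the linear terms.

\begin{thm}\label{generic}
Suppose that $3\le\nu<\infty$. Then $\mu(T)\ge cT^{2\nu-3}$ for some $c>0$ and all small $T$. If $\ip\xi{Q(\cdot)}$ is positive definite for some $\xi\perp\mathcal R_{\nu-1}$, then also $\mu(T)\le CT^{2\nu-3}$ for small $T$. For fixed $(A,B)$, this additional hypothesis can fail only if $Q$ belongs to a closed set of measure zero.
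\end{thm}

\begin{proof}
Write $g(x)=f_0(x)-Ax$ and $x=y+v$, with $y\in Y$ and $v\in\im B$. Then
\begin{equation}\label{red}
\dot y=A_0y+B_0v+\Pi g(y+v),\qquad Bu=\dot v-(I-\Pi)f_0(x).
\end{equation}
So $v(\cdot)$ may be prescribed freely as long as $|\dot v|$ and $|x|$ are small.

\emph{Lower bound.} By \eqref{flag}, every $\zeta$ in the unit ball of $Y$ can be written as
\[
\zeta=\sum_{j=0}^{\nu-2}A_0^jB_0\eta_j(\zeta)+\sum_{i=1}^N\beta_i(\zeta)\,\Pi Q(v_i).
\]
Here the $v_i\in\im B$ are fixed, and $\eta_j(\zeta)\in\im B$ and $\beta_i(\zeta)\ge0$ are continuous. To obtain continuity, represent the vectors of a basis and their negatives, and combine them using the positive and negative parts of the coordinates of $\zeta$.

Choose smooth functions $\varphi_i,\psi_j$ with pairwise disjoint compact supports in $(0,1)$ such that, for $0\le k\le\nu-2$,
\[
\int\varphi_i^2\,ds=1,\qquad\int(1-s)^k\varphi_i\,ds=0,\qquad\int\frac{(1-s)^k}{k!}\psi_j\,ds=\delta_{jk}.
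\]
For $0<\varepsilon<1$ put $a=\varepsilon T^{\nu-2}$ and $r=a^2T=\varepsilon^2T^{2\nu-3}$. Given $|x_0|\le r/2$, set
\[
v(t)=a\sum_i\sqrt{\beta_i}\,\varphi_i(t/T)v_i+r\sum_jT^{-j-1}\psi_j(t/T)\eta_j+(1-t/T)(I-\Pi)x_0 .
\]
The first term is $O(a)$ and the other two are $O(\varepsilon a)$. Since $\nu\ge3$, we have $|\dot v|=O(\varepsilon)$. Gronwall's inequality gives $|y|=O(aT)$. Hence the control is admissible for small $\varepsilon$ and $T$, and $v(T)=0$.

Expanding the exponential and using the moment conditions, we find
\[
\int_0^Te^{(T-t)A_0}B_0v\,dt=r\sum_jA_0^jB_0\eta_j+O(rT/\varepsilon).
\]
Moreover $g(y+v)=Q(v)+o(a^2)$ as $T\to0$, and $\int_0^TQ(v)\,dt=r\sum_i\beta_iQ(v_i)+O(\varepsilon r)$. By \eqref{red},
\[
y(T)=\Pi x_0+r\big(\zeta+O(\varepsilon)+o(1)\big)
\]
uniformly in $\zeta$ and $x_0$. Fix $\varepsilon$ small and then take $T$ small. The map $\zeta\mapsto y(T)$ is continuous and satisfies $\ip{y(T)}\zeta>0$ for $|\zeta|=1$. By Brouwer's theorem it has a zero. Thus $\mu(T)\ge r/2$.

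\emph{Upper bound.} Let $p=e^{-tA_0^\top}\xi$. By \eqref{flag}, $|B_0^\top p|\le CT^{\nu-2}$. An admissible trajectory with $x(T)=0$ satisfies $|x|\le CT$. For small $T$, positive definiteness therefore gives
\[
\ip p{g(x)}\ge2c|v|^2-C|y|^2
\]
with $c>0$. From \eqref{red} and $y(T)=0$ we get $\int|y|^2\le CT^2\int|v|^2$. Hence
\[
-\ip\xi{x_0}=\int_0^T\big[\ip{B_0^\top p}v+\ip p{g(x)}\big]dt\ge\int_0^T\big[c|v|^2-CT^{\nu-2}|v|\big]dt\ge-C'T^{2\nu-3}.
\]

\emph{Genericity.} For $1\le j\le n$, let $E_j$ be the set of quadratic maps $Q$ such that $\ip\xi Q$ is positive semidefinite for some unit $\xi\perp\mathcal R_j$, but positive definite for none. This set is closed and semialgebraic. It has empty interior, as the perturbation $Q(v)+\varepsilon|v|^2\xi$ shows. So it has measure zero. The convex cone $\mathcal R_{\nu-1}+\mathcal C$ is not all of $\R^n$, and therefore lies in a half-space. This supplies a unit $\xi\perp\mathcal R_{\nu-1}$ with $\ip\xi Q\ge0$. If $Q\notin\bigcup_jE_j$, some such $\xi$ makes the form definite.
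\end{proof}

For a controllable pair with $m=1$ and $n\ge3$, the cone $\mathcal C$ is at most a ray, so $\nu=n$. Then $\mu(T)$ has order $T^{2n-3}$ whenever $Q(B)\notin\mathcal R_{n-1}$, which is the worst-case order \eqref{law}. For any $m$, counting dimensions gives $\nu\ge n/m-(m+1)/2$. For fixed $m$ and large $n$, the generic exponent is therefore about twice the linear exponent $\lceil n/m\rceil$.

\section*{Conclusions}

Under compact convex constraints, the states that can be steered to a convex target for every drift in a concave envelope form the convex set \eqref{K}. For the Taylor bound \eqref{taylor} the same holds up to the boundary without a state constraint, which gives a necessary and sufficient condition for a common null controllable neighborhood. With unconstrained inputs, the region is obtained from a scalar Riccati equation when $\rank B=n-1$, and its radius is given asymptotically by a reduced Gramian on short horizons. For Lipschitz time-independent envelopes, Theorem~\ref{iff} identifies exactly when moving half-spaces are the only obstruction. The exact guaranteed region for time-independent nonlinearities with $\rank B\le n-2$ is not determined here.

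\end{document}
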